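# Hardy rigidity: Stable spectral filters on random directed graphs are holomorphic

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical spectral filters on directed graphs are holomorphic functions of the shift. The spectral conjugate was recently proposed as a way to leave this class while keeping shift invariance. We show that on a typical large regular digraph there is no stable way to leave it. Among all matrices that commute with the shift and have root-mean-square gain at most $K$, the limiting frequency responses are exactly the holomorphic functions of Hardy norm at most $K$. No regularity of the filter is assumed, and it may be tuned to the graph. In particular, the gains of the spectral conjugate, of its dissipative and asymmetric parts, and of the ratio operator all diverge. The cause is a centralizer theorem: a square-integrable operator generated by the shift of the directed regular tree, or by a circular operator, commutes with it only if it is a power series in it. For Gaussian weights we compute the mean squared gain of the spectral conjugate exactly. It equals $\frac12\log N+O(1)$.

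## 1 Introduction

On an undirected graph, any bounded frequency response defines a bounded shift-invariant filter. On a directed graph the eigenvectors are not orthogonal, and spectral networks have relied on holomorphic kernels (Sandryhaila & Moura, 2014; Koke & Cremers, 2024). This is restrictive. A nonconstant holomorphic kernel cannot be purely real, act by phase alone, or select a frequency band.

Chan, Petruso & Van De Ville (2026) propose to remove the restriction with the spectral conjugate $L^\sharp$ of Nevanlinna (2018). It acts as $\bar\lambda$ on the generalized eigenspace of each eigenvalue $\lambda$ of the Laplacian $L$. From it they form

$$L^\circ=\tfrac12(L+L^\sharp),\qquad L^\uparrow=\tfrac12(L-L^\sharp),\qquad L^{\rm rat}=L^\uparrow(L^\circ)^D,$$

where $D$ denotes the Drazin inverse. Their sum and ratio filters are polynomials in these operators. Their energy and reach estimates concern the directed cycle, whose shift is normal. On other graphs their argument for non-attenuation rests on eigenvalues, which do not control how much a filter amplifies a signal.

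We ask which frequency responses can be realized, by any shift-invariant filter, with a gain that stays bounded as the graph grows. We answer this for the standard random models of regular digraphs.

**Contributions.** (1) We determine the centralizer of the shift of the directed $d$-regular tree for every $d\ge2$, and of the circular operator. (2) We deduce that the stable frequency responses of large random regular digraphs form exactly the Hardy space. (3) We prove that $L^\sharp$, $L^\circ$, $L^\uparrow$ and $L^{\rm rat}$ have divergent gain on all locally tree-like regular digraphs with invertible adjacency matrix. (4) We obtain an exact finite-size formula for the gain of the spectral conjugate under Gaussian weights.

## 2 Gain, Frequency Response, and the Directed Tree

### 2.1 What a stable filter is

Let $W$ be the adjacency matrix of a digraph on $N$ nodes with all in- and out-degrees equal to $d$. Put $X=W/\sqrt d$, so that $L=d-\sqrt d\,X$. Notations and cited results are in Appendix A.

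A *filter* is any complex matrix $Y$ with $XY=YX$. Its *gain* is

$$\|Y\|_2=(N^{-1}\operatorname{Tr}Y^*Y)^{1/2}.$$

This is the factor by which $Y$ amplifies white noise, and it is at most the operator norm. The *frequency response* of $Y$ is the complex measure

$$\rho_Y=\frac1N\sum_{z\in\sigma(X)}\operatorname{Tr}(YP_z)\,\delta_z,$$

where $P_z$ is the Riesz projection of $X$ at $z$. If $Y=h(X)$ for a kernel $h$, then $\rho_Y=h\mu_X$, where $\mu_X$ is the empirical eigenvalue distribution. We compare measures in the bounded-Lipschitz distance, so responses are averaged over small frequency windows.

### 2.2 Tree-like graphs

For $2\le d<\infty$, let $x_d=d^{-1/2}(u_1+\dots+u_d)$, where the $u_i$ are free Haar unitaries. This is the normalized shift of the directed tree with in- and out-degree $d$. Let $x_\infty$ be a circular operator of variance one. With $\epsilon=d^{-1/2}$, define on the unit disc $\mathbb D$

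$$d\mu_d(z)=\frac{1-\epsilon^2}{\pi(1-\epsilon^2|z|^2)^2}\,d^2z .$$

We use two assumptions on a sequence of matrices $X_N$.

- **(A1)** The normalized trace of every word in $X_N,X_N^*$ converges to that of the same word in $x_d,x_d^*$.
- **(A2)** $\mu_{X_N}\to\mu_d$ weakly.

For fixed $d$, (A1) holds whenever the graphs are *locally tree-like*: for each $r$, all but $o(N)$ nodes have a radius-$r$ neighborhood with no cycle, orientation ignored. Uniformly random $d$-regular digraphs have this property. For them (A2) is the oriented Kesten–McKay law, established by He & Huang (2026).

Both assumptions hold with $d=\infty$ for random regular digraphs whose degree tends to infinity and is at most polylogarithmic (Litvak et al., 2021). They also hold for the adjacency matrices of Erdős–Rényi digraphs with mean degree in that range (Sah et al., 2025). When the assumptions hold in probability, so do our conclusions, by passing to almost surely convergent subsequences.

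### 2.3 What commutes with the tree shift

The Hardy space $H^2$ consists of the series $h(z)=\sum_{k\ge0}a_kz^k$ with $\|h\|_{H^2}^2=\sum|a_k|^2<\infty$. The powers $x_d^k$ are orthonormal in $L^2(W^*(x_d))$. Hence $h(x_d)=\sum a_kx_d^k$ is defined for $h\in H^2$ and has norm $\|h\|_{H^2}$.

**Theorem 1 (Centralizer of the tree shift).** *Let $2\le d\le\infty$. An element $\xi\in L^2(W^*(x_d))$ commutes with $x_d$ if and only if $\xi=h(x_d)$ for some $h\in H^2$.*

The proof puts the shift in triangular form. Commutation then forces the off-diagonal parts of $\xi$ to be divided differences of all orders. A non-holomorphic function contributes an amount of energy bounded below at every large order, so its total energy is infinite.

## 3 Stable Filters on Large Graphs

### 3.1 The attainable responses

**Theorem 2 (Hardy rigidity).** *Assume (A1) and (A2), and let $K>0$. Then, in Hausdorff distance,*

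$$\{\rho_Y:\ X_NY=YX_N,\ \|Y\|_2\le K\}\ \longrightarrow\ \{h\mu_d:\ \|h\|_{H^2}\le K\}.$$

*Every element of the right side is approximated by responses of polynomial filters whose degree does not depend on $N$.*

The left side includes every kernel, every treatment of Jordan blocks, and every filter learned on the given graph. Asymptotically, none of them achieves a response that a polynomial cannot achieve at the same gain.

### 3.2 What about non-holomorphic kernels

**Corollary 1 (Kernels).** *Assume (A1) and (A2). Let kernels $h_N$ converge locally uniformly on $\mathbb D$ to a continuous function $h$. If $\liminf\|h_N(X_N)\|_2<\infty$, then $h\in H^2$.*

Fix a finite $d$. By the Cauchy–Riemann equations, a sum kernel $p(\Re\lambda)+q(j\Im\lambda)$ is holomorphic only if it is affine in $\lambda$. A ratio kernel is constant along rays, so it is holomorphic only if it is constant. Every other fixed sum or ratio filter therefore has divergent gain. So does $e^{\beta L^\uparrow}$ for each real $\beta\neq0$, although all its eigenvalues have modulus one.

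**Corollary 2 (No stable band selection or pure phase).** *Assume (A1) and (A2), and let $Y_N$ be filters of bounded gain. Every limiting response is a constant multiple of $\mu_d$ in each of these cases:*

1. *$Y_N$ has real spectrum, for example $Y_N$ is a projection;*
2. *$Y_N$ has purely imaginary spectrum;*
3. *$Y_N$ has unimodular spectrum and $Y_N^{-1}$ has bounded gain.*

For the four basic operators, no eigenvalue law is needed.

**Theorem 3 (Divergence of the spectral split).** *Fix $d\ge2$ and $c>0$. Consider locally tree-like $d$-regular digraphs whose adjacency matrices have at least $cN$ nonzero eigenvalues, counted with algebraic multiplicity. Then the gains of $L^\sharp$, $L^\circ$, $L^\uparrow$ and $L^{\rm rat}$ all tend to infinity.*

For $d\ge3$, a random $d$-regular digraph has invertible adjacency matrix with probability tending to one (Huang, 2021), so Theorem 3 applies to it.

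### 3.3 How fast the gain diverges

**Theorem 4 (Exact gain for Gaussian weights).** *Let $X$ be $N\times N$ with independent centered complex Gaussian entries of variance $1/N$. Then*

$$\mathbb E\|X^\sharp\|_2^2=\frac{N+1}{2N}\Big(\sum_{k=1}^{N+1}\frac1k-\frac12\Big)=\frac12\log N+O(1).$$

The square root of this quantity is about $1.6$ at $N=183$ and $2.0$ at $N=2223$. These are the smallest and largest benchmark sizes of Chan, Petruso & Van De Ville (2026). In this model the divergence would be hard to see at such sizes.

## 4 Related Works

**Fourier analysis on directed graphs.** Ill-conditioned eigenbases are usually treated by modifying the shift or diagonalizing it approximately (Seifert & Püschel, 2020; Domingos & Moura, 2020; Banks et al., 2021). We keep the shift fixed and describe all its stable responses. An ill-conditioned basis does not settle this question, since polynomial filters remain stable in spite of it.

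**Free probability.** The triangular model of the circular operator is due to Dykema & Haagerup (2004). Our model for finite $d$ adapts their construction to the truncated unitary matrices of Życzkowski & Sommers (2000). The closest earlier result is by Dykema & Krishnaswamy-Usha (2021), who show that the circular operator is not spectral: the angles between its complementary spectral subspaces have infimum zero.

Theorem 1 shows that every such angle is zero. A positive angle would give a nontrivial idempotent $e=h(x_d)$, and $h(0)=\operatorname{tr}e=\operatorname{tr}e^2=h(0)^2$ forces $e\in\{0,1\}$. The undirected counterpart of Theorem 1 is due to Pytlik (1981). There, every bounded measurable function of the shift is allowed.

**Eigenvector overlaps.** Theorem 4 uses the conditional overlap formula of Chalker & Mehlig (1998). Its logarithmic order agrees with the overlap asymptotics of Bourgade & Dubach (2020). The logarithmic kernel in Lemma 1 also appears in Crawford & Rosenthal (2018). That lemma is a $\bar\partial$-analogue of the limit formula of Bourgain, Brezis & Mironescu (2001).

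## 5 Conclusion

On large random regular digraphs, shift invariance and bounded gain force the frequency response to be holomorphic. A design that separates dissipation from transport on these graphs must accept a growing gain, relax exact commutation, or change the shift.

**Outlooks and limitations.** Theorem 2 concerns locally averaged responses, and does not say that the filter is close in norm to a polynomial. Under (A1) and (A2) alone, averaging is necessary: on two disjoint copies of a graph, $I\oplus(-I)$ has gain one and response zero. We do not know whether it can be dropped for uniformly random digraphs. The logarithmic rate is proved only for Gaussian weights. Laplacians with unequal degrees are not covered.

## References

- Banks, Kulkarni, Mukherjee, Srivastava (2021). Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*
- Bourgade, Dubach (2020). The distribution of overlaps between eigenvectors of Ginibre matrices. *Probab. Theory Related Fields.*
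- Bourgain, Brezis, Mironescu (2001). Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations.*
- Brown (1986). Lidskii's theorem in the type II case. In *Geometric Methods in Operator Algebras.*
- Chalker, Mehlig (1998). Eigenvector statistics in non-Hermitian random matrix ensembles. *Phys. Rev. Lett.*
- Chan, Petruso, Van De Ville (2026). TwinS-GCN: Spectral conjugate for spectral graph convolutional networks. arXiv:2609.32940.
- Collins, Male (2014). The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. ENS.*
- Crawford, Rosenthal (2018). Eigenvector correlations in the complex Ginibre ensemble. arXiv:1805.08993.
- Domingos, Moura (2020). Graph Fourier transform: a stable approximation. arXiv:2001.05042.
- Dykema, Haagerup (2004). DT-operators and decomposability of Voiculescu's circular operator. *Amer. J. Math.*
- Dykema, Krishnaswamy-Usha (2021). Angles between Haagerup–Schultz projections and spectrality of operators. *J. Funct. Anal.* See also arXiv:2012.00903.
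- Haagerup, Larsen (2000). Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.*
- Haagerup, Schultz (2009). Invariant subspaces for operators in a general II₁-factor. *Publ. Math. IHÉS.*
- He, Huang (2026). The oriented Kesten–McKay law for random regular digraphs. arXiv:2609.05297.
- Huang (2021). Invertibility of adjacency matrices for random $d$-regular graphs. *Duke Math. J.*
- Koke, Cremers (2024). HoloNets: Spectral convolutions do extend to directed graphs. *ICLR.*
- Litvak, Lytova, Tikhomirov, Tomczak-Jaegermann, Youssef (2021). Circular law for sparse random regular digraphs. *J. Eur. Math. Soc.*
- Nevanlinna (2018). On a non-holomorphic functional calculus for matrices, as cited by Chan, Petruso & Van De Ville.
- Nica, Speicher (2006). *Lectures on the Combinatorics of Free Probability.*
- Petz, Réffy (2005). Large deviation for the empirical eigenvalue density of truncated Haar unitary matrices. *Probab. Theory Related Fields.*
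- Pytlik (1981). Radial functions on free groups and a decomposition of the regular representation into irreducible components. *J. Reine Angew. Math.*
- Sah, Sahasrabudhe, Sawhney (2025). The sparse circular law, revisited. *Bull. Lond. Math. Soc.*
- Sandryhaila, Moura (2014). Discrete signal processing on graphs: frequency analysis. *IEEE Trans. Signal Process.*
- Seifert, Püschel (2020). Digraph signal processing with generalized boundary conditions. arXiv:2005.09762.
- Shlyakhtenko (1997). Free quasi-free states. *Pacific J. Math.*
- Życzkowski, Sommers (2000). Truncations of random unitary matrices. *J. Phys. A.*

## Appendix A: Notations and Cited Results

We write $j$ for the imaginary unit, $\operatorname{tr}$ for normalized traces, and $dm=d^2z/\pi$. Constants $C$ may depend on $d$. Divided differences are

$$g[z_1,\dots,z_n]=\sum_i g(z_i)\prod_{k\ne i}(z_i-z_k)^{-1}.$$

Below, $a$ belongs to a von Neumann algebra with a faithful normal tracial state.

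**(F1)** (Brown, 1986.) The Brown measure $\mu_a$ is supported on $\sigma(a)$. It satisfies $\operatorname{tr}\log|a-z|=\int\log|w-z|\,d\mu_a(w)$ and $\operatorname{tr}a^k=\int w^kd\mu_a$, and it is pushed forward by the holomorphic functional calculus. If $p$ is an $a$-invariant projection, then $\mu_a=\operatorname{tr}(p)\mu_{pap}+\operatorname{tr}(p^\perp)\mu_{p^\perp ap^\perp}$.

**(F2)** (Haagerup & Schultz, 2009.) For each Borel set $\Omega$ there is a largest $a$-invariant projection $P(a,\Omega)$ on which the Brown measure of $a$ is concentrated on $\Omega$. It lies in $W^*(a)$ and has trace $\mu_a(\Omega)$.

**(F3)** (Haagerup & Larsen, 2000.) The operator $x_d$ has norm at most $2$, spectrum $\overline{\mathbb D}$, and Brown measure $\mu_d$.

**(F4)** Let $Q_N$ be the $N\times N$ corner of a Haar unitary of size $dN$. On the set of contractions it has density proportional to $\det(1-Q^*Q)^{(d-2)N}$. The eigenvalue distribution of $\sqrt d\,Q_N$ tends to $\mu_d$ (Życzkowski & Sommers, 2000; Petz & Réffy, 2005). Traces and norms of $*$-polynomials in $\sqrt d\,Q_N$ converge almost surely to those in $x_d$. This follows from Collins & Male (2014) and the compression formula for free cumulants (Nica & Speicher, 2006, Lecture 14).

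## Appendix B: Proofs of Theorems and Corollaries

### B.1 Proof of Theorem 1 (Centralizer of the tree shift)

Write $x=x_d$. Every $h(x)$ commutes with $x$, so only the converse needs proof.

#### Divided differences detect holomorphy

**Lemma 1.** *Let $U$ be a disc and $g\in L^2(U)$. Put*

$$e_n(g)=\frac1{n!}\int_{U^n}|g[z_1,\dots,z_n]|^2\,dm^n .$$

*If $\liminf e_n(g)=0$, then $g$ agrees almost everywhere with a holomorphic function.*

*Proof.* Rescaling $U$ multiplies all $e_n$ by the same constant, so take $U=\mathbb D$. For distinct $z,\zeta\in\mathbb D$,

$$\Lambda(z,\zeta):=\int_{\mathbb D}\frac{dm(w)}{(z-w)\overline{(\zeta-w)}}=\log\frac{1-z\bar\zeta}{|z-\zeta|^2},\qquad \bar\partial_z\Lambda=\frac1{\overline{\zeta-z}} .$$

Fix $\psi\in C_c^\infty(\mathbb D)$ and define

$$\Phi_n=\int\frac{\psi(\zeta)\,dm(\zeta)}{\prod_{i=1}^n(\zeta-z_i)},\qquad t_n(z)=\frac1{n!}\int\overline{\psi(\zeta)}\,\Lambda(z,\zeta)^n\,dm(\zeta).$$

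The integral defining $\Lambda$ converges absolutely, with bound $C(1+|\log|z-\zeta||)$. So Fubini's theorem applies, and gives

$$\frac1{n!}\int|\Phi_n|^2dm^n=\int\psi\,t_n\,dm,\qquad \frac1{n!}\int g[z_1,\dots,z_n]\,\overline{\Phi_n}\,dm^n=\int g\,\bar\partial t_n\,dm .$$

By Cauchy–Schwarz,

$$\Big|\int g\,\bar\partial t_n\,dm\Big|^2\le e_n(g)\int\psi\,t_n\,dm. \tag{1}$$

We claim that $t_n\to(1-|z|^2)\bar\psi$ in $C^1(\overline{\mathbb D})$. Substitute $\zeta=z+v$ and put $b(z,v)=\log(1-z\overline{(z+v)})$. The binomial theorem gives

$$t_n(z)=\sum_{r=0}^n\int_{|v|\le2}F_r(z,v)\,\frac{(\log|v|^{-2})^{n-r}}{(n-r)!}\,dm(v),\qquad F_r=\overline{\psi(z+v)}\,\frac{b(z,v)^r}{r!}.$$

The function $F_r$ and its first two derivatives are bounded by $C_\psi^{r+1}/r!$. On $|v|<1$, the measure $(\log|v|^{-2})^k\,dm/k!$ is a probability measure tending to $\delta_0$ as $k\to\infty$. On $1\le|v|\le2$, its total variation is at most $3(\log4)^k/k!$. By dominated convergence in $r$,

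$$t_n\to\sum_rF_r(z,0)=(1-|z|^2)\bar\psi\quad\text{in }C^1 .$$

Now (1) gives $\int g\,\bar\partial\big((1-|z|^2)\bar\psi\big)\,dm=0$ for every $\psi$. Weyl's lemma completes the proof. ∎

#### A triangular model

Set

$$\theta=(1-\epsilon^2)^{-1/2},\qquad \beta(z)=\frac z{1-\epsilon z},\qquad y(w)=1+2\epsilon\Re w .$$

The set $\Delta=\beta(\mathbb D)$ is a disc, on which $y$ is bounded above and away from zero. The push-forward of $\mu_d$ under $\beta$ is $d\nu=dm/(\theta^2y^2)$. Write $z\prec w$ when $\Re z<\Re w$.

Let $\mathcal F=\bigoplus_{k\ge0}L^2(\Delta^{k+1},\nu^{k+1})$. We call $(z_0,\dots,z_k)$ a path of level $k$. The algebra $\mathcal D=L^\infty(\Delta)$ acts by multiplication in $z_0$, and from now on $D\in\mathcal D$ is the coordinate function. Define an isometry $\ell$ and a self-adjoint operator $S$ by

$$(\ell\phi)_0=0,\qquad(\ell\phi)_k=\phi_{k-1}(z_1,\dots,z_k),\qquad S=\theta(\ell+\ell^*)+\epsilon\theta^2\ell\ell^* .$$

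Use the state given by the constant function $1$ at level zero. Since $\ell^*g\ell=\int g\,d\nu$ for $g\in\mathcal D$, the operator $S$ is free from $\mathcal D$ (Shlyakhtenko, 1997). For $\epsilon=0$ it is standard semicircular. Otherwise $1+\epsilon S=(1+\epsilon\theta\ell)(1+\epsilon\theta\ell^*)$ has the Marchenko–Pastur law of mean $1$ and variance $1/(d-1)$.

The state is therefore a trace on the free product $M=W^*(\mathcal D,S)$. The vector $g_0Sg_1\cdots Sg_k1$ equals $\theta^kg_0\otimes\dots\otimes g_k$ up to lower levels, so $\mathcal F=L^2(M)$. Right multiplication by $\mathcal D$ and $S$ is given by the same formulas at the other end of the path. Indeed, these mirrored operators commute with the original ones and agree with them on $1$.

Define the upper triangular part of $S$ by

$$\begin{aligned}(S_+\phi)_k={}&\theta\,1_{z_0\prec z_1}\phi_{k-1}(z_1,\dots,z_k)+\theta\int_{w\succ z_0}\phi_{k+1}(w,z_0,\dots,z_k)\,d\nu(w)\\&+\epsilon\theta^2\int_{w\succ z_0}\phi_k(w,z_1,\dots,z_k)\,d\nu(w),\end{aligned}\tag{2}$$

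where the first and third terms are absent for $k=0$.

For a vertical strip $I$, let $p_I=1_I\in\mathcal D$. Each term of (2), compressed by $p_I$, has norm at most $C\nu(I)^{1/2}$. So $S_+$ is the norm limit of $\sum_{a<b}p_{I_a}Sp_{I_b}$ over fine partitions into strips, and $S_+\in M$. Right multiplication by $S_+$ is (2) with both the path and the order reversed.

Put $A=D+y^{1/2}S_+y^{1/2}$. It is block upper triangular for every partition into strips, and

$$\|p_IAp_I-Dp_I\|\le C\sqrt{\operatorname{width}(I)}. \tag{3}$$

**Lemma 2.** *$A$ has the same $*$-distribution as $\beta(x)$.*

*Proof.* We first construct matrices $A_N\to\beta(x)$ of bounded norm. Their Schur form, with eigenvalues sorted by real part, will be

$$D_N+y(D_N)^{1/2}S_{N,+}\,y(D_N)^{1/2}.$$

Here $S_{N,+}$ is the strict upper triangle of a Hermitian matrix $S_N$ independent of $D_N$.

For $d=\infty$, take a complex Ginibre matrix. Its Schur form has this shape with $S_N$ a GUE matrix.

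For finite $d$, take $A_N=\beta(\sqrt d\,Q_N)$, whose norm is bounded by (F3) and (F4). The matrix $B=1+2\epsilon A_N$ equals $(1+Q_N)(1-Q_N)^{-1}$. Write $\Re B=(B+B^*)/2$. A change of variables shows that, on $\Re B>0$, the density of $B$ is proportional to

$$\det(\Re B)^{(d-2)N}\,|\det(1+B)|^{-2dN}.$$

In Schur coordinates, the second factor and the Jacobian depend only on $D_N$. Write $\Re B=y(D_N)^{1/2}\Gamma_N\,y(D_N)^{1/2}$. Then $\Gamma_N$ is independent of $D_N$, has unit diagonal, and has density proportional to $(\det\Gamma_N)^{(d-2)N}$. This is the law of the Gram matrix of $N$ independent uniform unit vectors in $\mathbb C^{(d-1)N}$. It can be coupled to a Wishart matrix with error $o(1)$ in norm. Take $S_N=(\Gamma_N-1)/\epsilon$.

In both cases, Voiculescu's asymptotic freeness gives $(D_N,S_N)\to(D,S)$. Now cut $\Delta$ into $n$ strips of equal width, extending the outer two to half-planes. Delete the off-diagonal Schur entries joining two eigenvalues in the same strip. The norm stays bounded, uniformly in $n$. The change in $\|\cdot\|_2$ is asymptotically $O(n^{-1/2})$, since the entries have variance $O(1/N)$. The resulting matrix converges in $*$-distribution to

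$$D+\sum_{a<b}y^{1/2}p_{I_a}Sp_{I_b}y^{1/2}.$$

Letting $n\to\infty$ proves the lemma. ∎

We may thus assume $A=\beta(x)$, so that $W^*(x)=W^*(A)\subset M$ and $\mu_A=\nu$. Commuting with $x$ is equivalent to commuting with $A$.

#### Commuting vectors stay between their endpoints

**Lemma 3.** *Let $\xi=(\phi_k)\in\mathcal F$ commute with $A$. For $k\ge1$, the function $\phi_k$ vanishes almost everywhere unless $z_0\prec z_k$ and $z_0\prec z_i\prec z_k$ for all $0<i<k$.*

*Proof.* *Endpoints.* Let $\Omega=\{\Re w<t\}$ and $p=1_\Omega$. Applying (3) to fine partitions shows that $pAp$ has spectrum in $\overline\Omega$ and $p^\perp Ap^\perp$ has spectrum in $\Omega^c$. The measure $\nu$ does not charge $\partial\Omega$. By (F1) and (F2), the operator $A'=pAp+p^\perp Ap^\perp$ therefore satisfies $P(A',\Omega)=p$ and $P(A',\Omega^c)=p^\perp$.

Since $p^\perp Ap=0$, the element $\eta=p^\perp\xi p$ commutes with $A'$. View $\eta$ as a closed operator affiliated with $M$. Its graph

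$$\{v+\eta v:\ v\in p\mathcal F\cap\operatorname{dom}\eta\}$$

is $A'$-invariant. The projection $e\in M$ onto this graph satisfies $e\wedge p^\perp=0$. By maximality in (F2),

$$P(eA'e,\Omega^c)\le e\wedge P(A',\Omega^c)=0 .$$

So the Brown measure of $eA'e$ is concentrated on $\Omega$, which gives $e\le p$ and $\eta=0$. Taking all rational $t$ proves the claim about endpoints.

*Interior points.* Fix a strip $I$. Both $A$ and $\xi$ are now block triangular, so $p_I\xi p_I$ commutes with $A_I=p_IAp_I$.

Let $\mathcal E$ be the $L^2$ space of paths that start and end in $I$ but leave it. It reduces left and right multiplication by $M_I=W^*(p_I\mathcal D,p_ISp_I)$. Cutting a path at its first and last points outside $I$ factors $\mathcal E$ into three tensor factors. Left multiplication acts only on the first factor and right multiplication only on the third. The two actions therefore extend to a normal representation of $M_I\bar\otimes M_I^{\rm op}$.

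In this algebra, consider $Z=A_I\otimes1-1\otimes A_I$. Cut $I$ into $n$ strips of equal width. Then $Z$ is block triangular, with diagonal blocks indexed by pairs of strips. By (3), a diagonal block is invertible unless its two strips are within distance $Cn^{-1/2}$. These exceptional blocks have total trace $O(n^{-1/2})$.

Replacing the exceptional blocks by identities makes $Z$ invertible. Hence the kernel projection of $Z$ has trace $O(n^{-1/2})$ for every $n$, and is zero. Thus $Z$ is injective on $\mathcal E$, and $p_I\xi p_I$ has no component there. Taking all strips with rational edges finishes the proof. ∎

#### The recursion

Let $\xi=(\phi_k)$ commute with $A$. Define $\varphi_k$ and a measure $\gamma$ by

$$\phi_k=\theta^k\prod_{i<k}\sqrt{y(z_i)y(z_{i+1})}\;\varphi_k,\qquad d\gamma=\frac{\epsilon\,dm}y .$$

For $k\ge1$ we have $\|\phi_k\|^2=\int|\varphi_k|^2\,\theta^{-2}y(z_0)^{-1}y(z_k)^{-1}dm^{k+1}$. Therefore

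$$\sum_k\|\varphi_k\|^2_{L^2(m^{k+1})}<\infty. \tag{4}$$

By Lemma 3, the middle term of (2) and its mirror image vanish on $\xi$. Level $k\ge1$ of the equation $A\xi=\xi A$ becomes

$$\begin{aligned}&(z_0-z_k)\varphi_k+V\varphi_k-V'\varphi_k\\&\qquad=1_{z_{k-1}\prec z_k}\varphi_{k-1}(z_0,\dots,z_{k-1})-1_{z_0\prec z_1}\varphi_{k-1}(z_1,\dots,z_k),\end{aligned}\tag{5}$$

where

$$V\varphi_k=\int_{w\succ z_0}\varphi_k(w,z_1,\dots,z_k)\,d\gamma(w),\qquad V'\varphi_k=\int_{w\prec z_k}\varphi_k(z_0,\dots,z_{k-1},w)\,d\gamma(w).$$

**Lemma 4.** *Integrable solutions of (5) satisfy $\|\varphi_k\|_{L^1}\le C\|\varphi_{k-1}\|_{L^1}$.*

*Proof.* Divide (5) by $z_0-z_k$, take absolute values, and integrate against the weight $e^{\kappa\Re(z_0-z_k)}$. The right side contributes at most $C_\kappa\|\varphi_{k-1}\|_{L^1}$, because $1/|z|$ is locally integrable. By Fubini, the term with $V$ is at most the weighted norm of $\varphi_k$ times

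$$C\sup_{w,z}\int_{z_0\prec w}\frac{e^{-\kappa\Re(w-z_0)}}{|z_0-z|}\,dm(z_0).$$

This is $O(\kappa^{-1/3})$ by Hölder's inequality. The term with $V'$ is bounded in the same way. For a large fixed $\kappa$, both are absorbed into the left side. ∎

We now solve (5). Put

$$E(\zeta;s,t)=\exp\int_{s\prec w\prec t}\frac{d\gamma(w)}{\zeta-w},\qquad \Psi_k(\zeta;z_0,\dots,z_k)=1_{z_0\prec\dots\prec z_k}\frac{E(\zeta;z_0,z_k)}{\prod_{i=0}^k(\zeta-z_i)} .$$

The function $E$ is bounded. For $z_0\prec z_1$ with $\Re z_1\le\Re z_k$, the fundamental theorem of calculus in $\Re w$ gives

$$\int_{z_0\prec w\prec z_1}\frac{E(\zeta;w,z_k)}{\zeta-w}\,d\gamma(w)=E(\zeta;z_0,z_k)-E(\zeta;z_1,z_k).$$

It follows that

$$(z_0-\zeta)\Psi_k+V\Psi_k=-1_{z_0\prec z_1}\Psi_{k-1}(\zeta;z_1,\dots,z_k).$$

Subtracting the mirrored identity shows that $(\Psi_k)$ solves (5) for each $\zeta$. Hence, for $f\in C_c^\infty(\Delta)$,

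$$\varphi_k^f=-\int\bar\partial f(\zeta)\,\Psi_k(\zeta;\cdot)\,dm(\zeta)$$

is an integrable solution. The Cauchy–Pompeiu formula gives $\varphi_0^f=f$.

#### The level-zero component is holomorphic

Fix $s\prec t$, and let $\Delta_{s,t}=\{z\in\Delta:s\prec z\prec t\}$. On this region put $g^f_{s,t}(z)=\varphi_2^f(s,z,t)$. The divided difference of $z\mapsto(\zeta-z)^{-1}$ is $\prod_i(\zeta-z_i)^{-1}$. So, for $s\prec z_1\prec\dots\prec z_n\prec t$,

$$\varphi^f_{n+1}(s,z_1,\dots,z_n,t)=g^f_{s,t}[z_1,\dots,z_n]. \tag{6}$$

Since $g^f_{s,t}$ is a Cauchy transform, we also have

$$\bar\partial g^f_{s,t}=\frac{E(z;s,t)}{(z-s)(z-t)}\,\bar\partial f\quad\text{on }\Delta_{s,t}. \tag{7}$$

The multiplier in (7) is smooth and nonzero on $\Delta_{s,t}$, because $\gamma$ has a smooth density there.

Now let $f=\varphi_0\in L^2(\Delta)$, and choose $f_r\in C_c^\infty(\Delta)$ converging to $f$ in $L^2$. By Lemma 4, $\varphi_k^{f_r}\to\varphi_k$ in $L^1$ for each $k$. Pass to a subsequence along which the convergence also holds almost everywhere, and in $L^1$ on almost every slice with fixed $(s,t)$. Then, for almost every $s\prec t$, identities (6) and (7) hold for $\varphi_{n+1}$ and $g_{s,t}=\varphi_2(s,\cdot,t)$. Identity (7) is now understood in distributions.

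Divided differences are symmetric. So (4), (6) and Fubini give, for almost every $s\prec t$,

$$\sum_{n\ge1}\frac1{n!}\int_{\Delta_{s,t}^n}|g_{s,t}[z_1,\dots,z_n]|^2\,dm^n<\infty .$$

By Lemma 1, $g_{s,t}$ is holomorphic on every disc in $\Delta_{s,t}$. By (7), so is $f$. These regions exhaust $\Delta$, so $f$ is holomorphic on $\Delta$.

#### Conclusion of the proof

Subtract from $\xi$ its projection onto the closed span of the powers of $x$. We may then assume $\xi\perp x^k$ for all $k\ge0$, and must show that $\xi=0$. Note that also $\xi\perp A^k$ for all $k\ge0$.

The function $F=f\circ\beta=\sum b_nz^n$ is holomorphic and square integrable on $\mathbb D$. Its Taylor polynomials $q_r$ therefore converge to it in $L^2(\mathbb D)$.

By induction from (2), $A^k$ has finitely many nonzero levels, each bounded and supported on increasing paths. Its level-zero component is $z_0^k$. By polynomial approximation on $\overline\Delta$, the level-zero component of $q_r(x)$ is $q_r\circ\beta^{-1}$, which tends to $f$.

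The vector $q_r(x)-\xi$ commutes with $A$. By Lemma 4, each of its levels tends to zero in $L^1$. Consequently

$$0=\langle\xi,A^k\rangle=\lim_r\langle q_r(x),\beta(x)^k\rangle=\lim_r\langle q_r,\beta^k\rangle_{H^2}.$$

For $k=0$ this says $b_0=0$. For $k\ge1$ it says

$$0=\sum_{n\ge k}b_n\binom{n-1}{k-1}\epsilon^{n-k}=\frac1{(k-1)!}\,\frac{d^{k-1}}{dz^{k-1}}\frac{F(z)}z\bigg|_{z=\epsilon}.$$

Hence $F=0$, so $\varphi_0=0$. Lemma 4 gives $\xi=0$. ∎

### B.2 Proof of Theorem 2 (Hardy rigidity)

**The limit of a filter.** Assume (A1). Let $X_N'$ be $X_N$ with its singular values capped at $3$. Since $\|x_d\|\le2$, convergence of moments shows that $X_N-X_N'\to0$ in every normalized Schatten $p$-norm with $p<\infty$.

Fix a free ultrafilter $\omega$, and let $\mathcal M$ be the tracial ultraproduct of the matrix algebras. The element $x=(X_N')\in\mathcal M$ has the $*$-distribution of $x_d$.

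Let $Y_N$ be filters of gain at most $K$. The functional $Z\mapsto\lim_\omega\operatorname{tr}(Y_NZ_N)$ on $\mathcal M$ is bounded by $K\|Z\|_2$. On $W^*(x)$ it is therefore represented by some $\xi\in L^2(W^*(x))$ with $\|\xi\|_2\le K$. It vanishes on commutators $[Z,x]$, because $\operatorname{tr}(Y_N[Z_N,X_N])=0$. So $\xi$ commutes with $x$. By Theorem 1 there is $h$ with $\|h\|_{H^2}\le K$ such that

$$\lim_\omega\operatorname{tr}(Y_NZ_N)=\operatorname{tr}(h(x)Z)\qquad\text{for all }Z\in W^*(x). \tag{8}$$

**The limit of a spectral subspace.** Assume also (A2), and fix a rectangle $\Omega$. Let $\Pi_N$ be the orthogonal projection onto the sum of the generalized eigenspaces of $X_N$ with eigenvalues in $\Omega$. Then $\Pi=(\Pi_N)$ is $x$-invariant.

Let $\sigma$ and $\sigma'$ be the Brown measures of $\Pi x\Pi$ and $\Pi^\perp x\Pi^\perp$, weighted by $\operatorname{tr}\Pi$ and $\operatorname{tr}\Pi^\perp$. For $\delta>0$,

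$$\int_\Omega\log|w-z|\,d\mu_{X_N}(w)\le\tfrac12\operatorname{tr}\Big(\Pi_N\log\big(|\Pi_N(X_N-z)\Pi_N|^2+\delta\big)\Big).$$

The function $s\mapsto\log(s^2+\delta)$ is Lipschitz, so on the right we may replace $X_N$ by $X_N'$ with vanishing error. Integrate against a nonnegative test function in $z$, take the limit along $\omega$, and let $\delta\to0$. This gives, for almost every $z$,

$$\int_\Omega\log|w-z|\,d\mu_d(w)\le\int\log|w-z|\,d\sigma(w).$$

The same argument applies to $\Omega^c$ and $\sigma'$, with the tails controlled by $\int|w|^2d\mu_{X_N}\le\|X_N\|_2^2$. Since $\sigma+\sigma'=\mu_d$ by (F1), both inequalities are equalities. Thus $\sigma=\mu_d|_\Omega$, and (F2) gives $\Pi=P(x,\Omega)\in W^*(x)$.

**The limit of the response.** By (F1), $\operatorname{tr}(x^k\Pi)=\int_\Omega z^kd\mu_d$. Together with (8), this gives

$$\lim_\omega\rho_{Y_N}(\Omega)=\lim_\omega\operatorname{tr}(Y_N\Pi_N)=\int_\Omega h\,d\mu_d .$$

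For any Borel set $B$, Schur's inequality and Cauchy–Schwarz give

$$|\rho_Y|(B)\le\|Y\|_2\,\mu_{X_N}(B)^{1/2}.$$

The responses are therefore tight and bounded in total variation. Approximating test functions by step functions shows that $\rho_{Y_N}\to h\mu_d$ along $\omega$, in the bounded-Lipschitz distance. Since $\omega$ and the $Y_N$ were arbitrary, one of the two Hausdorff inclusions follows.

**The converse.** For a polynomial $q$, (A1) gives $\|q(X_N)\|_2\to\|q\|_{H^2}$. By (A2) and tightness, $\rho_{q(X_N)}=q\mu_{X_N}\to q\mu_d$. The Hardy ball of radius $K$ is compact in $L^2(\mu_d)$, and polynomials of norm less than $K$ are dense in it. Finitely many such polynomials thus approximate the whole ball to any given accuracy. ∎

### B.3 Proof of Corollaries 1 and 2

For Corollary 1, pass to a subsequence of bounded gain along which the responses converge to $\tilde h\mu_d$, with $\tilde h\in H^2$. For $\chi\in C_c(\mathbb D)$ we have $\int\chi h_N\,d\mu_{X_N}\to\int\chi h\,d\mu_d$. Hence $h=\tilde h$.

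For Corollary 2, the limiting density $h$ is real in case 1 and purely imaginary in case 2. In case 3 we have $\rho_{Y^{-1}}=\overline{\rho_Y}$, so $\bar h$ is holomorphic too. In each case $h$ is constant. ∎

### B.4 Proof of Theorem 3 (Divergence of the spectral split)

Let $z_i$ be the eigenvalues of $X_N$. The product of the nonzero eigenvalues of $W$ is a nonzero integer. The arithmetic–geometric mean inequality therefore gives $N^{-1}\sum|z_i|^2\ge c/d$. Also $N^{-1}\sum z_i^2=\operatorname{tr}X_N^2\to0$. Hence

$$\liminf\frac1N\sum_i(\Im z_i)^2\ge\frac c{2d}.$$

The operator $L^\uparrow$ has kernel $-j\sqrt d\,\Im z$. The operator $L^{\rm rat}$ has kernel $-j\Im z/(\sqrt d-\Re z)$, with value $0$ at $z=\sqrt d$. Since $|z_i|\le\sqrt d$, either choice of $Y_N$ satisfies

$$\Re\operatorname{tr}(Y_NX_N)\ge\frac1{2\sqrt d}\cdot\frac1N\sum_i(\Im z_i)^2 .$$

Suppose the gain were bounded along a subsequence. Identity (8), which uses only (A1), would give $\lim_\omega\operatorname{tr}(Y_NX_N)=\operatorname{tr}(h(x)x)$. This is zero, because $\operatorname{tr}x^k=0$ for $k\ge1$, and we have a contradiction.

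Finally, $L^\circ=L-L^\uparrow$ and $L^\sharp=L-2L^\uparrow$, and $L$ has bounded gain. ∎

### B.5 Proof of Theorem 4 (Exact gain for Gaussian weights)

Let $G=\sqrt N\,X$, with eigenvalues $\lambda_i$ and Riesz projections $P_i$. Put

$$u=\sum_i|\lambda_i|^2,\qquad O=\sum_i\|P_i\|_F^2,\qquad n_0=\frac{N(N+1)}2 .$$

**Integration by parts.** Where the eigenvalues are distinct, $d\lambda_i=\operatorname{Tr}(P_i\,dG)$. Therefore $\partial u/\partial G_{ab}=(G^\sharp)_{ba}$. With $\mathcal L=\sum_{a,b}\partial_{ab}\bar\partial_{ab}$, we get

$$\mathcal L(u^2)=2\|G^\sharp\|_F^2+2uO .$$

The function $u^2$ is continuous and plurisubharmonic. Its distributional Laplacian thus puts no mass on the discriminant, which is a polar set. Since $u^2$ is homogeneous of degree four, pairing with the Gaussian density gives

$$\mathbb E\,\mathcal L(u^2)=\mathbb E\big[u^2(\|G\|_F^2-N^2)\big]=2\,\mathbb Eu^2 .$$

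Hence

$$\mathbb E\|G^\sharp\|_F^2=\mathbb Eu^2-\mathbb E[uO]. \tag{9}$$

**Scaling.** The eigenvalues have density $e^{-u}\prod_{i<k}|\lambda_i-\lambda_k|^2\big/\big(\pi^N\prod_{k\le N}k!\big)$. By homogeneity, $u$ has the Gamma law of shape $n_0$, so $\mathbb Eu^2=n_0^2+n_0$.

Chalker & Mehlig (1998) show that

$$\mathbb E[O\mid\lambda]=\sum_i\prod_{k\ne i}\big(1+|\lambda_i-\lambda_k|^{-2}\big).$$

Define $\Phi(s)=\mathbb E\sum_i\prod_{k\ne i}(1+s|\lambda_i-\lambda_k|^{-2})$. Rescaling the eigenvalues gives $\mathbb E[e^{-(s-1)u}O]=s^{-n_0}\Phi(s)$. Differentiating at $s=1$ yields

$$\mathbb E[uO]=n_0\Phi(1)-\Phi'(1). \tag{10}$$

**Computation of $\Phi$.** Separate one eigenvalue $\zeta$ from the density. Then $\Phi(s)=\mathbb E\,T_{N-1}/(N-1)!$, where $\zeta$ is a standard complex Gaussian. Here $T_n$ is the mean of $\prod_k(s+|\zeta-\lambda_k|^2)$ over Ginibre eigenvalues of size $n$.

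Apply Andréief's identity in the orthonormal basis $z^k/\sqrt{k!}$. It expresses $T_n$ as a tridiagonal determinant, so

$$T_{n+1}=(s+|\zeta|^2+n+1)\,T_n-n|\zeta|^2\,T_{n-1},\qquad T_0=1 .$$

This recurrence gives $\sum_nT_nt^n/n!=e^{|\zeta|^2t}(1-t)^{-s-1}$. Averaging over $\zeta$ gives $(1-t)^{-s-2}$. Consequently

$$\Phi(s)=\frac1{(N-1)!}\prod_{k=2}^N(s+k),\qquad \Phi(1)=n_0,\qquad \Phi'(1)=n_0\sum_{k=3}^{N+1}\frac1k .$$

By (9) and (10),

$$\mathbb E\|G^\sharp\|_F^2=n_0\Big(\sum_{k=1}^{N+1}\frac1k-\frac12\Big).$$

Dividing by $N^2$ proves the theorem. ∎
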